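# Extremal Length Determines the Delay of Bandit Quickest Changepoint Detection on Planar Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A steerable sensor takes one noisy linear measurement of a network per round. At an unknown time, the mean rises on an unknown connected set. The usual optimality theory fixes the network and lets the mean time to false alarm $\gamma$ grow, which hides the time spent finding the anomaly. We determine that time. For every planar graph and every family of connected sets of size $K$, the minimax delay is $(M+K^{-1}\log\gamma)/I$, up to an error $O(M^{5/6}+\sqrt{\Delta\log\gamma\,\log\log\gamma})$, whenever $\gamma\ge M^2$. Here $I$ is the information in one anomalous site, $\Delta$ is the maximum degree, and $M$ is the modulus (reciprocal extremal length) of the family. The error does not otherwise depend on the size of the graph or of the family. The additive form of this law is geometric. On an arbitrary graph, it survives up to polylogarithmic factors exactly when independent random routes through the graph cannot avoid each other. On three-dimensional grids it fails by a polynomial factor.

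## 1 Introduction

We study bandit quickest change detection (BQCD), as introduced by Gopalan, Lakshminarayanan and Saligrama [GLS21]. A learner chooses one sensing action per round, sees only its outcome, and must announce a change quickly while keeping false alarms rare.

*Example Scenario.* The motivating example of [GLS21] is a sensor with an adjustable beam. A wide beam covers many locations weakly, and a narrow beam covers a few locations strongly. The anomaly occupies a connected part of a network. Their delay bound has two terms: the time an oracle needs to confirm a known anomaly, and the time needed to learn where to look. They match the first term, up to a constant factor, by a lower bound. The second is a sum over the candidate anomalies, which they bound by order $N^5$ for a single anomalous site among $N$.

In a large network the search dominates the delay, and it is where the choice between wide and narrow beams matters. We make the following contributions.

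**A Geometric Lower Bound.** On any graph, every detector pays a search time $M/I$ in addition to the oracle's confirmation time, up to a logarithmic error.

**A Matching Detector for Planar Networks.** We construct a detector that attains both terms with their exact constants. It applies to any family of connected sets in any planar graph, without symmetry or diameter assumptions. The extra square-root term in its delay is unavoidable, up to a logarithm.

**A Characterization for All Networks.** The best fixed beam has delay of order $M\log\gamma$. Whether adaptivity can replace this product by a sum is decided, up to polylogarithmic factors, by a crossing parameter of the graph.

## 2 Related Work

The CUSUM rule and the minimax criteria that we use are classical [Pag54, Lor71, Pol85]. For finite BQCD models, Veeravalli, Fellouris and Moustakides [VFM24] obtained the exact coefficient of $\log\gamma$. Later work gives confidence-bound policies and treats unknown or functional changes [HGBV26, KHH26, LGW+26]. The lower bounds in these papers are oracle bounds and contain no search term. For independent streams, the switching rules of [XMM21, CFT24] have overhead that grows linearly with the number of streams. Our scanning step uses their idea of abandoning a location when its likelihood ratio falls; see also [LPXG11].

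In adaptive compressive sensing the signal is present from the start. A constant beam is essentially optimal for detecting an unstructured nonnegative vector [AC12]. Rates for localization are known for single sites [DA12], lattice blocks [BKRS17] and rooted subtrees [SH14]. Closest to our structured setting, Krishnamurthy, Sharpnack and Singh [KSS13] search a hierarchical partition of a graph. Their gain depends on how well the anomaly fits the partition, and they ask for a precise account of when structure helps. We give one for change detection.

Discrete extremal length is due to Duffin [Duf62], and He and Schramm [HS95] relate its vertex form to circle packing. Our splitting lemma adapts the geometric separator arguments of [MTTV97, HP11]. Our crossing parameter is a weighted version of the $\ell_2$ congestion of Biswal, Lee and Rao [BLR10], whose duality between flows and metrics we adapt. Path intersections also appear in passive detection [ACHZ08]. To our knowledge, these notions have not previously been connected to detection delay.

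## 3 Problem Setup

**General Setup.** Let $G$ be a connected graph with vertex set $V$, $|V|=N\ge2$, and maximum degree $\Delta$. Let $\mathcal S$ be a nonempty family of nonempty connected vertex sets. A *signal* is a vector $x$ with $x_v\ge1$ on some $S\in\mathcal S$ and $x_v=0$ elsewhere.

In round $t$ the learner picks a *beam* $A_t\in\mathbb R^V$ with $\|A_t\|_2\le1$ and observes
$$X_t=\theta\langle A_t,x\rangle\mathbf 1\{t\ge\nu\}+\zeta_t,$$
where the $\zeta_t$ are independent standard normal variables. The minimum amplitude $\theta>0$ is known, while $x$ and $\nu$ are unknown. The beam is measurable with respect to the history $\mathcal F_{t-1}$, which includes internal randomness. An alarm is raised at a stopping time $\tau\ge1$. We write $\mathbb P_\infty$ for the law with no change.

**Notation.** Put $I=\theta^2/2$. Constants $C,c>0$ depend only on $\theta$ and may change from line to line. A *weight* is a vector $w\ge0$. Its *energy* is $\|w\|^2$, and $w(S)=\sum_{v\in S}w_v$. A weight $\rho$ is *admissible* if $\rho(S)\ge1$ for all $S\in\mathcal S$. The *modulus* of the family is
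$$M=\min\{\|\rho\|^2:\rho\text{ is admissible}\}.$$

**Illustrative Example.** Let $G$ be a line or a rectangular grid, and let $\mathcal S$ contain all connected sets of size $K$. The constant weight $1/K$ is admissible. There are also $\lfloor N/K\rfloor$ disjoint members, each of which needs energy at least $1/K$. Hence
$$N/K^2-1/K\le M\le N/K^2.$$

**Objective Specification.** We require $\mathbb E_\infty\tau\ge\gamma$ and write $L=\log\gamma\ge2$. Pollak's and Lorden's delays are, respectively,
$$\sup_{x,\nu}\mathbb E_{\nu,x}[\tau-\nu+1\mid\tau\ge\nu]\quad\text{and}\quad\sup_{x,\nu}\operatorname{ess\,sup}\mathbb E_{\nu,x}[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}].$$
The first is at most the second. Let $D^*(\mathcal S,\gamma)$ be the infimum of either delay over detectors that meet the constraint. We prove lower bounds for Pollak's delay using only signals $\mathbf 1_S$, and upper bounds for Lorden's delay with all signals. Every statement therefore holds for both criteria.

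**Summary of Our Results.** Theorems 2 and 3 below combine as follows.

**Theorem 1.** *Let $G$ be planar and $\gamma\ge M^2$.*

*(a) If all sets in $\mathcal S$ have size $K$, then*
$$\left|D^*-\frac{M+L/K}{I}\right|\le C\left(M^{5/6}+\sqrt{\Delta L\log L}\right).$$

*(b) For sets of arbitrary sizes and any degree, $|D^*-M/I|\le C(M^{5/6}+L)$.*

Thus $D^*\sim(M+L/K)/I$ in (a) whenever $M+L/K\gg\sqrt{\Delta L\log L}$. For bounded $K$ and $\Delta$ this holds as $\gamma\to\infty$, whichever of the two terms is larger.

## 4 Fundamental lower bounds on the search time

**Theorem 2.** *Let $G$ be any graph, let all sets in $\mathcal S$ have size at most $K$, and let $\gamma\ge M^2$. Then*
$$D^*\ge\frac{M+L/K}{I}-C\log(M+L).$$

**The Role of Beam Width.** The proof also covers restricted action sets. In the illustrative example, single-site beams incur a search term of at least $\lfloor N/K\rfloor/I$. On the line, uniform beams on intervals of length $K$ incur at least $3(N-K+1)/((2K^2+1)I)$. The latter are the most informative actions of [GLS21]. For $1\ll K\ll N$, searching with them is slower than optimal by a factor of at least about $3/2$.

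**The Cost of Learning the Shape.** A third term is sometimes necessary, even in the plane.

**Proposition 1.** *Let $\mathcal S$ be the root-to-leaf paths of a complete binary tree with $K\ge L$ levels. Then $M+L/K\le2$, but $D^*\ge c\sqrt{L/\log L}$.*

**Proof Sketch for Theorem 2.** Before the change, some $S$ receives information at average rate at most $I/M$. The delay dominates the time average of the Shiryaev–Roberts statistic $Y$ for this $S$. The drift of $\log Y$ yields the search term, and the drift of $Y\log Y$ yields the confirmation term. A pointwise inequality shows that they add. Appendix A contains both proofs.

## 5 The Scan–Locate–Confirm Algorithm

**Assumption 1.** $G$ is planar.

**Assumption 2.** All sets have size at least $K$. The learner knows an admissible $\rho$ with $\|\rho\|^2\le M$.

In this section and Appendix B, $M$ may be any such upper bound. We take $M\ge2$, which affects only the constant in Theorem 3. The algorithm uses the family only through $\rho$ and $K$.

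**Probes.** By Koebe's theorem [Koe36], there are closed discs $O_v$ with disjoint interiors such that adjacent vertices have tangent discs. Let $z_v$ and $r_v$ be their centres and radii. Write $B(y,s)$ for the closed disc of centre $y$ and radius $s$. A *probe* is either a point weight $\mathbf 1_{\{v\}}$ or a weight
$$w_{y,s}(v)=\min(1,r_v/s)\,\mathbf 1\{O_v\cap B(y,3s)\ne\emptyset\}.$$
We say that a weight $w$ *fires* if $\langle w,x\rangle\ge1$.

**Lemma 1 (Splitting).** *Every probe has energy at most $25$. For any weight $w\ne0$ and integer $k\ge1$, there are at most $51k$ probes and sets $V_0,V_1,V_2$, with $V_1\cap V_2=\emptyset$, such that:*

1. *$\|w\mathbf 1_{V_0}\|^2\le\|w\|^2/k$, and $\|w\mathbf 1_{V_i}\|^2\le0.9\|w\|^2$ for $i=1,2$.*
2. *For every signal, one of these probes fires, or its support lies in one of $V_0,V_1,V_2$.*

**Preprocessing.** Start from $U=V$. Whenever a set $U$ has $\|\rho\mathbf 1_U\|^2>M^{4/5}$, split $\rho\mathbf 1_U$ with $k=\lceil M^{2/5}\rceil$. Replace $U$ by $U\cap V_1$ and $U\cap V_2$. Add the probes and the weight $\rho\mathbf 1_{U\cap V_0}$ to a list of *sentinels*. The final sets of positive energy are the *pieces* $U_1,\dots,U_n$. Write $e_i=\|\rho\mathbf 1_{U_i}\|^2$.

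**Parameters.** Put $\ell=\log(M+L)$. For sufficiently large constants $C_1,C_2$, set
$$\lambda=C_1\ell,\qquad \kappa=M^{-1/5},\qquad T=C_2\ell^2M^{4/5},\qquad p=\min\{1,IT/M\},$$
$$g=\min\left\{K,\left\lceil\sqrt{L/(\Delta\ell)}\right\rceil\right\},\qquad \sigma=\theta\sqrt g,\qquad \varepsilon=\min\{1/2,\sqrt{\ell/L}\},\qquad H=\lambda/\varepsilon.$$
A beam $b$ is *good* if $\langle b,x\rangle\ge\sqrt g$.

**Test.** To test a weight $w$, play $w/\|w\|$ for $\lceil32\lambda\|w\|^2/\theta^2\rceil$ rounds. Answer YES if the sample mean is at least $3\theta/(4\|w\|)$, and NO otherwise. For $w=0$, answer NO.

**Locate.** This routine processes each weight $w$ of a given list in turn.

1. While $\|w\|^2>1/(4g)$, split $w$ with $k=20$ and test the probes. If one answers YES, return the output of Trace on that probe. Otherwise test $w\mathbf 1_{V_1}$. Replace $w$ by $w\mathbf 1_{V_0\cup V_1}$ after YES and by $w\mathbf 1_{V_0\cup V_2}$ after NO.
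2. Test the final $w$. After YES, return $w/\|w\|$.

If the list is exhausted, Locate returns nothing.

**Trace.** From a point probe at $v$, accept $v$ and run breadth-first search in $G$. Accept a neighbour of an accepted vertex if its point probe answers YES. Once $g$ vertices are accepted, return their normalized indicator.

From a probe $w_{y_0,s_0}$, put $k'=810^2g$ and $s_i=2^{-i}s_0$. Let $J$ be minimal with $2^{J-1}\ge k'$.

1. For $i=1,\dots,J$, test $w_{y,s_i}$ for all $y\in s_i\mathbb Z^2$ with $|y-y_{i-1}|\le7s_i$. Let $y_i$ be a point that answers YES.
2. Put $s=s_J$. Accept $y_J$ and run breadth-first search in $s\mathbb Z^2$, with points at distance at most $4s$ adjacent. Accept $y$ if $w_{y,s}$ answers YES. Stop when $k'$ points are accepted or the search is exhausted.
3. Let $U$ be the union of the supports of the accepted probes. Test the point probe of each $v\in U$ with $r_v\ge s$. If one answers YES, trace from that point probe. Otherwise return $u/\|u\|$, where $u_v=(r_v/s)\mathbf 1\{v\in U,\ r_v<s\}$.

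If a step cannot be carried out, Trace returns nothing.

**Algorithm 1.** Set $W=0$ and repeat the following *cycle*.

1. **Scan.** Choose $i$ uniformly from $\{1,\dots,n\}$ and put $\sigma_i=\theta/\sqrt{e_i}$. Play $\rho\mathbf 1_{U_i}/\sqrt{e_i}$ and accumulate $Z=\sum(\sigma_iX_t-\sigma_i^2/2)$. The scan is *killed* as soon as $Z\le-\kappa$. It *survives* if it completes $\lceil8\lambda M^{4/5}/\theta^2\rceil$ rounds without being killed.
2. **Locate.** If the scan survived, run Locate on the single weight $\rho\mathbf 1_{U_i}$.
3. **Patrol.** If no beam has been returned, run Locate on the sentinels with probability $p$.
4. **Confirm.** If a beam $b$ was returned, set $Q=0$ and play $b$ repeatedly. With $\xi_t=\sigma X_t-\sigma^2/2$, update
$$W\leftarrow(W+\xi_t)^+,\qquad Q\leftarrow\big(Q+(1-\varepsilon)\sigma^2/2-\xi_t\big)^+.$$
Raise the alarm if $W\ge L$. Otherwise, *abort* the cycle if $Q\ge H$.

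The evidence $W$ is retained between cycles. The statistic $Q$ rejects a beam that collects evidence too slowly.

### 5.1 Theoretical guarantees

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 has the following properties.*

1. *(Time to false alarm) $\mathbb E_\infty\tau\ge\gamma$, and $\mathbb P_\infty(\tau\le t)\le t/\gamma$ for all $t$.*
2. *(Detection delay) Its Lorden delay is at most*
$$\frac{M+L/K}{I}+C\left(M^{5/6}+\min\{L,\sqrt{\Delta L\log L}\}\right).$$

*Remark.* Taking $\gamma=m/\alpha$ meets the $(m,\alpha)$ false alarm constraint of [GLS21].

**Optimality for Unweighted Beams.** In the illustrative example, use $\rho\equiv1/K$ and discs of equal radius. Every beam played is then of the form $\mathbf 1_A/\sqrt{|A|}$, as in the example of [GLS21]. With all such beams available, the optimal delay is
$$\frac2{\theta^2}\left(\frac N{K^2}+\frac{\log\gamma}K\right),$$
up to the error in Theorem 1(a). On a grid the number of possible shapes can be exponential in $K$, but it does not enter this formula.

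**Sketch of the Proof.** The pieces divide the energy of $\rho$ without overlap, so scanning finds an anomaly contained in one piece in time about $M/I$. Any other anomaly lies in a thin separating band or fires a probe. Probes have bounded energy at every scale because squared radii sum like area. This is where two-dimensionality is used. It makes patrols cheap enough to leave the leading constant intact. Appendix B gives the proof.

## 6 Beyond Planar Networks

Measure the failure of the additive law on a graph by
$$\Gamma(G)=\sup_{\mathcal S,\ \gamma\ge e^2}\frac{D^*(\mathcal S,\gamma)}{M+\log\gamma}.$$
Theorem 3 gives $\Gamma(G)\le C$ for every planar graph.

A *routing* consists of a probability measure $\mu$ on $V$ and, for each pair $(u,v)$, a law on connected sets containing $u$ and $v$. Draw $u,v$ independently from $\mu$, and then draw a *route* $P$ from their law. With $P'$ an independent copy, define
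$$\chi(G)^{-1}=\min_{\text{routings}}\mathbb E|P\cap P'|.$$
The minimum is attained by compactness, and $1\le\chi\le N$.

**Theorem 4.** *For every connected graph,*
$$c\,\chi(G)^{1/3}\le\Gamma(G)\le C\,\chi(G)\log^2N.$$
*In particular, on any class of graphs, $\Gamma$ is at most polylogarithmic in $N$ if and only if $\chi$ is.*

On the grid $\{1,\dots,r\}^3$, choose uniform endpoints and change one coordinate at a time. Each vertex is used with probability at most $3/r^2$, so $\chi\ge r/9$ and $\Gamma\ge cN^{1/9}$. For the families constructed in Appendix C, no adaptive detector improves on a fixed beam by more than a constant factor.

# Appendix

## A Proofs of the lower bounds

### A.1 Proof of Theorem 2

Consider a detector with Pollak delay at most $D$. First suppose $\tau$ is bounded. Put $\bar\tau=\mathbb E_\infty\tau$ and write $[f]=\mathbb E_\infty\sum_{t\le\tau}f_t/\bar\tau$ for a time average.

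**Choice of the anomaly.** The weight $w_v=[A(v)^2]^{1/2}$ has energy at most $1$. By the definition of $M$, some $S\in\mathcal S$ has $w(S)^2\le1/M$. Put $j_t=I\langle A_t,\mathbf 1_S\rangle^2$ and $h=M/I$. The Minkowski and Cauchy–Schwarz inequalities give
$$[j]\le1/h,\qquad j_t\le IK.\tag{1}$$

**Three averaged inequalities.** Let $\Lambda_t$ be the likelihood ratio of round $t$ for the signal $\mathbf 1_S$. Define $Y_1=1$ and $Y_{t+1}=1+Y_t\Lambda_t$, so that $Y_t=\sum_{\nu\le t}\prod_{s=\nu}^{t-1}\Lambda_s$. A change of measure, as in [PT09], gives
$$\mathbb E_\infty\sum_{t\le\tau}Y_t=\sum_\nu\mathbb E_{\nu,\mathbf 1_S}(\tau-\nu+1)^+\le D\sum_\nu\mathbb P_\infty(\tau\ge\nu).$$
Hence $[Y]\le D$.

Under $\mathbb P_\infty$ and given $\mathcal F_{t-1}$, the variables $\Lambda_t$, $\log\Lambda_t$ and $\Lambda_t\log\Lambda_t$ have means $1$, $-j_t$ and $j_t$. In particular $\mathbb E_\infty Y_{\tau+1}=1+\bar\tau$.

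The increment of $\log Y$ is $\log\Lambda_t+\log(1+1/(Y_t\Lambda_t))$. By convexity, its conditional mean is at least $-j_t+1/(1+Y_t)$. Summing and applying Jensen's inequality gives
$$\left[\frac1{1+Y}\right]\le[j]+\frac{\log(1+\bar\tau)}{\bar\tau}.\tag{2}$$

Since $(1+z)\log(1+z)\le z\log z+\log(1+z)+1$, the increment of $Y\log Y$ has conditional mean at most $Y_tj_t+\log(1+Y_t)+1$. Its terminal value has mean at least $(1+\bar\tau)\log(1+\bar\tau)$. Therefore
$$[Yj]\ge\log\bar\tau-\log(1+D)-1.\tag{3}$$

**Combining the terms.** For $y>0$ and $0\le u\le1$,
$$y\ge2h-h^2/y+u(y-2h),$$
because $y-2h+h^2/y\ge\max(0,y-2h)$. Take $y=1+Y_t$ and $u=j_t/(IK)$, and average. By (1)–(3),
$$D\ge h+\frac{\log\bar\tau-\log(1+D)-3}{IK}-1-h^2\frac{\log(1+\bar\tau)}{\bar\tau}.\tag{4}$$

For general $\tau$, apply (4) to its truncations, which also have delay at most $D$. The right side is continuous and increasing in $\bar\tau$, so (4) holds with $\gamma$ in place of $\bar\tau$. Since $\gamma\ge M^2$, its last term has magnitude at most $I^{-2}\log(1+M^2)$. We may assume $D\le(M+L)/I$, as otherwise there is nothing to prove. The theorem follows. ∎

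The beam-width comparisons in Section 4 follow by changing $h$ in (1). With single-site beams, one of $\lfloor N/K\rfloor$ disjoint sets has $[j]\le I/\lfloor N/K\rfloor$. For an interval beam $a$, average over the $N-K+1$ intervals using $\sum_S\langle a,\mathbf 1_S\rangle^2\le(2K^2+1)/3$.

### A.2 A comparison lemma

The next lemma combines the window argument of [Lai98] with a relative entropy comparison of the kind used in [ACD13]. Beams after the alarm are set to zero.

**Lemma 2.** *Suppose $\mathbb E_\infty\tau\ge\gamma$ and the Pollak delay is $D$. Put $t=\lceil8D\rceil\le9D$. There is a time $\nu$ with the following property.*

*Let $S$ be a random set, independent of $\mathcal F_{\nu-1}$, that lies in $\mathcal S$ with probability at least $7/8$. Let $f_1,\dots,f_t$ be vectors determined by $S$. Condition the pre-change history on $\tau\ge\nu$, and let $\tilde{\mathbb P}$ be the law in which round $\nu+s-1$ uses $f_s$ in place of $x$. If*
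$$I\sum_{s\le t}\tilde{\mathbb E}\langle A_{\nu+s-1},\mathbf 1_S-f_s\rangle^2\le1/8,\tag{5}$$
*then*
$$I\sum_{s\le t}\mathbb E\|f_s\|^2\ge\tfrac12\log(\gamma/t)-\log2.\tag{6}$$

*Proof.* We may assume $t<\gamma$. Some $\nu$ satisfies $\mathbb P_\infty(\tau<\nu+t\mid\tau\ge\nu)\le t/\gamma$. Otherwise, summing over consecutive windows gives $\mathbb E_\infty\tau<\gamma$.

With the true signal $\mathbf 1_S$, Markov's inequality gives an alarm in this window with probability at least $(7/8)^2>3/4$. The left side of (5) is the relative entropy of $\tilde{\mathbb P}$ with respect to that law. By Pinsker's inequality, the alarm has $\tilde{\mathbb P}$-probability at least $1/2$.

The relative entropy of $\tilde{\mathbb P}$ with respect to the conditioned no-change law is at most the left side of (6). Data processing for the alarm event now gives (6). ∎

### A.3 Proof of Proposition 1

The indicator of the root is admissible, so $M\le1$. In Lemma 2, take a uniform root-to-leaf path. Put $b=\lceil\log_2(2+96It)\rceil$, and let $f_s$ indicate its first $bs$ vertices.

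Under $\tilde{\mathbb P}$, the $s$th beam depends on the path only through its first $b(s-1)$ vertices. Given these and the beam, vertex number $bs+i$, if it exists, is uniform on at least $2^{b+i-1}$ vertices. By Minkowski's inequality, each expectation in (5) is at most
$$\Big(\sum_{i\ge1}2^{-(b+i-1)/2}\Big)^2\le12\cdot2^{-b}.$$
Thus (5) holds. Then (6) gives $Ibt^2\ge\frac12(L-\log t)-\log2$, which implies $t\ge c\sqrt{L/\log L}$. ∎

## B Proof of Theorem 3

### B.1 Time to false alarm

With no change, the observations in Confirm rounds are independent standard normals, whatever the beams. Along these rounds, $W$ is an ordinary CUSUM statistic with threshold $L$. Its mean run length is at least $e^L$ [Lor71]. Ville's inequality and a union bound over starting times show that it stops within $t$ steps with probability at most $te^{-L}$. The other rounds only postpone the alarm.

### B.2 Geometry

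Fix a signal $x$ with support $S$. The set $\hat S=\bigcup_{v\in S}O_v$ is connected. Call $x$ *visible at scale $s$* if
$$\sum_vx_v\min(1,r_v/s)\ge1.$$
Visibility at one scale implies visibility at all smaller scales.

**Lemma 3.**

*(a) $\|w_{y,s}\|^2\le25$.*

*(b) If $x$ is visible at scale $s$ and $\hat S$ meets $B(y,s)$, then $w_{y,s}$ fires.*

*(c) If $\langle w_{y,s},x\rangle\ge1/2$, then $\hat S$ meets $B(y,3s)$ and $x$ is visible at scale $s/2$.*

*Proof.* (a) If $O_v$ meets $B(y,3s)$, it contains a disc of radius $\min(r_v,s)$ that lies in $B(y,5s)$. These discs have disjoint interiors. Compare areas.

(b) If every disc of $S$ meets $B(y,3s)$, the claim is the definition of visibility. Otherwise follow a path in $S$ from a disc meeting $B(y,s)$ until the first disc that misses $B(y,3s)$. The preceding discs all meet $B(y,3s)$ and together span a distance of at least $2s$. Their radii sum to at least $s$, so their weights sum to at least $1$.

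(c) The first claim is immediate. If some $v\in S$ has $r_v\ge s/2$, visibility at scale $s/2$ is also immediate. Otherwise halving the scale doubles every term of the visibility sum. ∎

**Proof of Lemma 1.** Put mass $w_v^2/\|w\|^2$ at each centre $z_v$. If some $z_v$ has mass at least $1/10$, use its point probe, $V_1=V\setminus\{v\}$ and $V_0=V_2=\emptyset$.

Otherwise let $B(z,s)$ be a smallest disc of mass at least $1/10$. Then $s>0$. A square of side $4s$ is covered by nine discs of radius $2\sqrt2s/3<s$, so $B(z,2s)$ has mass at most $9/10$.

Divide $\{s<|y-z|\le2s\}$ into $k$ concentric annuli of equal width. Choose one of mass at most $1/k$, and let $V_0$ consist of the vertices whose centres lie in it. Let $V_1$ consist of those with centres inside or on its middle circle, and put $V_2=V\setminus V_1$. The energy bounds follow.

Put $s'=s/(4k)$. The middle circle has length at most $16\pi ks'$, so $51k$ discs $B(y,s')$ cover it. Use the corresponding probes.

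Suppose $S$ lies in none of the three sets. It meets both $V_1$ and $V_2$, so $\hat S$ meets the middle circle. It also has a centre outside the chosen annulus and a centre on the opposite side of the circle. These are at distance at least $s/(2k)$. Connectedness gives $2\sum_{v\in S}r_v\ge s/(2k)$, so $x$ is visible at scale $s'$. A probe fires by Lemma 3(b). ∎

**Consequences for preprocessing.** There are at most $C\ell$ levels of splitting. At each level the sets being split are disjoint, so there are at most $M^{1/5}$ of them. Their weights $\rho\mathbf 1_{U\cap V_0}$ have total energy at most $M/k$. It follows that:

- $n\le C\ell M^{1/5}$, $\ e_i\le M^{4/5}$ and $\sum_ie_i\le M$.
- The number of sentinels and their total energy are each at most $C\ell M^{3/5}$.
- For every signal, either $S$ lies in one piece or some sentinel fires.

For the last claim, follow $S$ down the recursion. If $S\subseteq U\cap V_0$ at some step, that sentinel fires because $\rho$ is admissible.

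### B.3 Correctness of Locate

Call a test *correct* unless it answers NO when $\langle w,x\rangle\ge1$, or YES when $\langle w,x\rangle\le1/2$. By the Gaussian tail bound, a test begun after the change is incorrect with conditional probability at most $e^{-\lambda}$.

**Lemma 4.** *Suppose all tests are correct. Then every call of Trace returns a good beam, and every beam returned by Locate is good. Locate returns a beam whenever some weight in its list fires.*

*Proof.* Correct point tests decide membership in $S$. Since $S$ is connected and $|S|\ge g$, tracing from a point probe finds $g$ vertices of $S$. Their normalized indicator is good.

Now trace from $w_{y_0,s_0}$. By Lemma 3(c), $x$ is visible at every scale $s_i$ with $i\ge1$. Inductively, $\hat S$ meets $B(y_{i-1},6s_i)$. Some lattice point tested at stage $i$ is therefore within $s_i$ of $\hat S$, and it answers YES by Lemma 3(b). Lemma 3(c) continues the induction.

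If step 3 finds a vertex of $S$, we are done. Otherwise every $v\in S\cap U$ has $r_v<s$. We claim that $\langle u,x\rangle\ge k'/162$.

Suppose first that $k'$ points were accepted. The inner products of their probes with $x$ sum to at least $k'/2$. A vertex with $r_v<s$ belongs to at most $81$ of these probes, since their centres must lie within $4s$ of $z_v$. The claim follows.

Suppose instead that the search was exhausted. Consider the lattice points $y$ for which $B(y,s)$ meets $\hat S$. Their closed discs cover the connected set $\hat S$, so these points form a connected set in the search graph. All their probes fire, and one of them is within $4s$ of $y_J$. They were therefore all accepted. Hence $S\subseteq U$, and visibility at scale $s_0/2=2^{J-1}s$ gives
$$\langle u,x\rangle=\sum_vx_vr_v/s\ge2^{J-1}\ge k'.$$

In both cases $\|u\|^2\le25k'$, so $\langle u,x\rangle/\|u\|\ge\sqrt{k'}/810=\sqrt g$.

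A beam returned in step 2 of Locate is good because $\langle w,x\rangle>1/2$ and $\|w\|\le1/(2\sqrt g)$.

Finally, suppose $w$ fires and no probe of its split answers YES. Then $S$ lies in $V_0$, $V_1$ or $V_2$. In the first case both updates preserve $\langle w,x\rangle$. In the other cases the test of $w\mathbf 1_{V_1}$ selects an update that preserves it. Thus either Trace is called or the final test answers YES. ∎

**Running times.** The following bounds hold even when tests are incorrect. Each iteration of Locate multiplies the energy by at most $0.95$. Excluding Trace, one weight therefore needs at most $C\ell$ tests and $C\ell(\|w\|^2+\ell)$ rounds. For large enough $C_2$, steps 1 and 2 of a cycle take at most $T$ rounds. A patrol takes at most $T'=C\ell^3M^{3/5}$ rounds.

Put $R=\min\{L,\sqrt{\Delta\ell L}\}$. Trace makes at most $C(g+\Delta(g-1))$ tests, each of at most $C\ell$ rounds. By the choice of $g$,
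$$\text{Trace takes at most }C(\ell+R)\text{ rounds},\qquad L/g\le L/K+R.\tag{7}$$

### B.4 Detection delay

Fix $\nu$, $x$ and a history $\mathcal F_{\nu-1}$ with no alarm. All expectations below are conditional on this history. We use the Gaussian mean-excess bound
$$\mathbb E[\eta-u\mid\eta\ge u]\le a^++s\qquad(\eta\sim\mathcal N(a,s^2),\ u\ge0).\tag{8}$$

The cycle containing round $\nu$ spends at most $T+T'+C(\ell+R)$ rounds outside Confirm. Call later cycles *fresh*.

**Step 1: Faults are rare.** Call a fresh cycle *faulty* if a test is incorrect or a good beam is aborted.

Put $\beta=(1-\varepsilon)\sigma^2/2$. Over any interval within one run of Confirm, the recursions give
$$\sum\xi_t\le W_{\rm end},\qquad\sum(\beta-\xi_t)\le Q_{\rm end}.\tag{9}$$
The first inequality also holds across runs. By (9), a run lasts at most $1+(L+H)/\beta$ rounds.

For a good beam, $\mathbb Ee^{\varepsilon(\beta-\xi_t)}\le1$. Ville's inequality and a union bound show that its abort probability is at most this maximal length times $e^{-\varepsilon H}=e^{-\lambda}$.

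A cycle makes at most $C(M+L)^2$ tests. For large enough $C_1$, it is therefore faulty with probability at most $1/M$. This holds conditionally on the past, its scan and its patrol coin.

By Lemma 4, a fresh cycle that is not faulty ends in an alarm if it calls Trace, enters Confirm, or runs Locate on a list containing a firing weight.

In each case below, the expected number of fresh cycles is at most $CM$. The number $F$ of faulty cycles then satisfies $\mathbb EF\le C$. There are at most $2(1+F)$ calls of Trace in fresh cycles, with expected total cost at most $C(\ell+R)$. Steps 2 and 3 count the rounds of fresh cycles outside Trace and Confirm.

**Step 2: The anomaly lies in a piece $U_j$.** Scans of other pieces see pure noise. By Wald's identity and (8), the mean time to kill an untruncated pure-noise scan of piece $i$ is at most
$$d_i=\frac{\kappa+\sigma_i^2/2+\sigma_i}{\sigma_i^2/2}.$$
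A Chernoff bound, using $\mathbb Ee^{(\sigma_iX-\sigma_i^2/2)/2}=e^{-\sigma_i^2/8}$, shows that such a scan survives with probability at most $2e^{-\lambda}\le2/M$.

On piece $j$ the observations have mean $a\sigma_j$, where $a=\langle\rho,x\rangle\ge1$. After $t$ rounds, their likelihood ratio against pure noise is
$$\exp\big(aZ-a(a-1)t\sigma_j^2/2\big).$$
This is at most $e^{-\kappa}$ when the scan is killed. So the scan survives with probability at least $1-e^{-\kappa}$, and $\mathbb E[\text{length};\ \text{killed}]\le d_j$.

Each fresh cycle thus ends in an alarm with conditional probability at least
$$q=(1-e^{-\kappa})(1-1/M)/n.$$
The expected number of cycles is at most $1/q\le C\ell M^{2/5}$. Since preprocessing has at most $C\log M$ levels, it is also at most $CM$.

Using $1-e^{-\kappa}\ge\kappa/(1+\kappa)$, the expected time in killed scans is at most
$$\frac1{nq}\sum_id_i\le\frac{1+\kappa}{\kappa(1-1/M)}\left(\frac{\kappa M}I+n+\frac2\theta\sqrt{nM}\right)\le\frac MI+C\ell M^{4/5}.$$

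At most $1+F$ scans of piece $j$ survive. The expected number of other surviving scans is at most $2/(Mq)\le C$. Together with their calls of Locate, surviving scans cost at most $CT$ in expectation. Patrols cost at most $pT'/q\le C\ell^6M^{4/5}$.

**Step 3: A sentinel fires.** Each fresh cycle now ends in an alarm with conditional probability at least $q=p(1-1/M)$. Again $1/q\le CM$. The expected cost is at most
$$\frac{T+pT'}q\le\frac{\max(T,M/I)+T'}{1-1/M}\le\frac MI+C\ell^3M^{4/5}.$$

**Step 4: Confirmation.** Let $N_c$ count the Confirm rounds from $\nu$ onward. They belong to at most $2+F$ runs, the first of which may use an arbitrary nonnegative beam. Apply (9) to all these rounds except the alarm round. This gives
$$\beta(N_c-1)\le L+H+\sum_{\text{aborted runs}}Q_{\rm end}.$$

All beams and signals are nonnegative, so $\beta-\xi_t$ has mean at most $\sigma^2$ and variance $\sigma^2$. By (8), given the past and that $Q$ reaches $H$ in a round, its expected new value is at most $H+\sigma^2+\sigma$. This happens at most once per run. Hence
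$$\mathbb EN_c\le1+\frac{L+C(H+g)}{(1-\varepsilon)Ig}\le\frac L{Ig}+C\big(\sqrt{\ell L}+\ell\big).$$

**Step 5: Adding the bounds.** By (7) and $\sqrt{\ell L}\le R+\ell$, the delay is at most
$$\frac{M+L/K}I+C\big(\ell^6M^{4/5}+R\big).$$
Considering $L\le M^2$ and $L>M^2$ separately gives $\ell^6M^{4/5}\le C(M^{5/6}+\sqrt L)$. If $M\le L^2$, then $R\le C\min\{L,\sqrt{\Delta L\log L}\}$. Otherwise $R\le L\le\sqrt M$. The bound is uniform in $\nu$, $x$ and the history, which proves Theorem 3. ∎

## C Proof of Theorem 4

A *partial routing* allows a subprobability measure $\pi_{uv}$ for each pair. Its total mass and its *load* are
$$|\pi|=\sum_{u,v}\mu_u\mu_v|\pi_{uv}|,\qquad m(z)=\sum_{u,v}\mu_u\mu_v\pi_{uv}(P\ni z).$$
For a full routing, $\|m\|^2=\mathbb E|P\cap P'|$.

**Lemma 5.** *If $|\pi|\ge7/8$, there is a full routing with load at most $8m$, each of whose routes is a union of two routes of $\pi$.*

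*Proof.* Symmetrize $\pi$, which preserves its mass and load. Let
$$V'=\Big\{u:\sum_z\mu_z|\pi_{uz}|\ge3/4\Big\}.$$
Markov's inequality gives $\mu(V')\ge1/2$. For $u,v\in V'$ we have $\sum_z\mu_z|\pi_{uz}||\pi_{zv}|\ge1/2$.

Draw endpoints from $\mu$ conditioned on $V'$. Draw $(z,P_1,P_2)$ with probability proportional to $\mu_z\pi_{uz}(P_1)\pi_{zv}(P_2)$, and use $P_1\cup P_2$. Conditioning and normalization each cost a factor of at most $2$, so each half has load at most $4m$. ∎

### C.1 Lower bound

A family with one singleton gives $\Gamma\ge1/3$. We may therefore assume that $\chi$ exceeds a large constant.

Take an optimal routing, with load $m_0$. Since $\mathbb Em_0(P)=1/\chi$, deleting routes with $m_0(P)>8/\chi$ leaves mass at least $7/8$. Lemma 5 gives a routing with load $m$ such that
$$E:=\|m\|^2\in[1/\chi,64/\chi],\qquad m(P)\le128E\quad\text{almost surely}.$$
For $\|a\|\le1$, Cauchy–Schwarz gives
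$$\mathbb E\Big(\sum_{v\in P}|a_v|\Big)^2\le\mathbb E\Big[m(P)\sum_{v\in P}\frac{a_v^2}{m(v)}\Big]\le128E.\tag{10}$$

Put $k=2\lceil\chi^{1/3}\rceil$. Draw independent endpoints $u_0,\dots,u_k$ and conditionally independent routes $P_i$ from $u_{i-1}$ to $u_i$. Their union $S$ is connected. Let $\mathcal S$ consist of all connected sets of $m$-weight at least $kE/4$. The weight $4m/(kE)$ is admissible, so $M\le4\chi^{1/3}$.

The even-indexed routes are independent. They are pairwise disjoint except with probability at most $k^2E$. Their total $m$-weight has mean $kE/2$ and variance at most $64kE^2$. For large $\chi$, Chebyshev's inequality therefore gives $\mathbb P(S\in\mathcal S)\ge7/8$.

Let $f=\mathbb E\mathbf 1_S$. Then $f\le km$, so $\|f\|^2\le k^2E$. Resampling $u_i$ and the randomness of $P_i$ changes at most two routes. The Efron–Stein inequality and (10) give $\operatorname{Var}\langle a,\mathbf 1_S\rangle\le CkE$ for every beam $a$.

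Apply Lemma 2 with $\gamma=e^k$ and $f_s=f$. Under $\tilde{\mathbb P}$ the beams are independent of $S$. Thus either $CtkE>1/8$, or
$$Itk^2E\ge\tfrac12(k-\log t)-\log2.$$
For large $\chi$, each alternative forces $t\ge c\chi^{2/3}$. Since $M+L\le C\chi^{1/3}$, we obtain $\Gamma\ge c\chi^{1/3}$.

CUSUM with the fixed beam $m/\|m\|$ has information at least $c\chi^{-1/3}$ per round. It attains delay $O(\chi^{2/3})$, which proves the assertion about fixed beams in Section 6.

### C.2 Upper bound

We use the following consequence of [MN07, Lemma 3.1]. Every pseudometric on $N$ points has a random partition into clusters of diameter at most $r$ with this property: for $\delta\le r/8$, each ball of radius $\delta$ lies in one cluster with probability at least $N^{-16\delta/r}$.

**Lemma 6.** *Put $E_*=C\chi\log^2N\ge1$. For every weight $w\ne0$, there are a weight $w'$ of energy at most $E_*$ and sets $V_0,V_1,V_2$, with $V_1\cap V_2=\emptyset$, such that:*

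1. *The sets carry at most the fractions $0.01$, $0.97$ and $0.97$ of the energy of $w$.*
2. *For every signal, $w'$ fires or the support lies in one of the three sets.*

*Proof.* Put $\mu_v=w_v^2/\|w\|^2$. An atom of mass at least $1/10$ is handled as in Lemma 1, so assume there is none.

Among partial routings with endpoint law $\mu$, minimize $1-|\pi|+4\chi\|m\|^2$. Put $\omega=8\chi m$ at the minimizer. Comparison with the empty routing gives $\|\omega\|^2\le16\chi$.

Let $d(u,v)$ be the least $\omega$-weight of a connected set containing $u$ and $v$. By first-order optimality, $\pi$ also minimizes $1-|\pi|+\langle\omega,m\rangle$ with $\omega$ held fixed. Minimizing separately for each pair gives
$$\sum_{u,v}\mu_u\mu_v\min\{1,d(u,v)\}=1-|\pi|+8\chi\|m\|^2\ge1/8.\tag{11}$$
The last inequality is clear if $|\pi|<7/8$. Otherwise Lemma 5 gives $64\|m\|^2\ge1/\chi$.

Apply the partition theorem to $d$, redefined as zero on the diagonal, with $r=1/16$ and $\delta=1/(25600\log N)$. Choose a partition in which the vertices whose $\delta$-balls are cut have mass at most $0.01$. Call this set of vertices $V_0$.

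For a cluster $U$ with at least two vertices, (11) gives $1/8\le1-\frac{15}{16}\mu(U)^2$. Hence every cluster has mass at most $0.97$. Group the clusters into $V_1$ and $V_2$, each of mass at most $0.97$. To do so, use one cluster of mass at least $1/3$ if there is one, and otherwise add clusters until their mass first reaches $1/3$.

Take $w'=\omega/\delta$. If it does not fire, then $\omega(S)<\delta$, so $S$ lies in the $\delta$-ball of each of its vertices. Thus $S$ lies in one cluster or in $V_0$. ∎

Now repeat the following cycle, using tests with $\lambda=C\log N$. Start with an admissible $w$ of energy $M\le N$. While $\|w\|^2>E_*$, apply Lemma 6 and test $w'$. After YES, replace $w$ by $w'$. After NO, test $w\mathbf 1_{V_1}$ and update $w$ as in Locate.

Until the loop ends, the energy shrinks by a factor of at least $0.98$ in each iteration. This takes at most $C\log N$ tests and $CM\log N$ rounds. In a cycle begun after the change, all tests are correct with probability at least $1/2$. In that case the argument of Lemma 4 shows that the final weight satisfies $\langle w,x\rangle>1/2$ and $\|w\|^2\le E_*$.

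Play $w/\|w\|$, or the zero beam if $w=0$, for $\lceil32E_*L/\theta^2\rceil$ rounds. Raise the alarm if the sample mean is at least $\theta/(4\sqrt{E_*})$.

With no change, a cycle raises the alarm with probability at most $e^{-L}$, so $\mathbb E_\infty\tau\ge\gamma$. Each cycle begun after the change raises it with probability at least $1/4$. Lorden's delay is therefore at most five maximal cycle lengths:
$$D^*\le C\big(M\log N+\chi L\log^2N\big).$$
This proves Theorem 4. ∎

## D Discussion and Future Work

The results concern Gaussian noise, a known baseline and changes of known sign. Outside lines and grids, the detector generally uses weighted beams. We have not optimized its constants.

Three quantitative gaps remain:

- The remainder $M^{5/6}$ is unlikely to be optimal.
- Proposition 1 and Theorem 3 leave a factor $\log L$ in the worst-case cost of learning the shape of an anomaly. When that cost dominates, Theorem 1 does not identify the delay of each individual family.
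- Theorem 4 does not determine the exact power of $\chi$ that governs the loss on a general graph.
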